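# Noise-Tolerant Discovery of Relevant Subgroups by Merging Candidates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study relevant subgroup discovery when dominance may have exceptions: a dominating subgroup may lose $a$ positives and add $b$ negatives. Some tolerance is needed in noisy data, where a few wrong labels can turn one relevant subgroup into exponentially many. Let $K$ be the size of a smallest set of subgroups that dominates all subgroups in this sense. For $m$ records and $n$ binary features, we find at most $K$ subgroups that dominate all subgroups with tolerance $(na,3nb)$, in time $O(n^2mK^2)$ and without knowing $K$. The loss is nearly optimal: unless P = NP, no algorithm polynomial in $n$, $m$ and $K$ reduces the factor on $b$ to $n^{1-c}$ for any $c>0$. Under random label noise of known rate below $1/2$, and given polynomially many records, we approximate the relevant subgroups of the clean data in time polynomial in the input size and their number. The method extends to rule lists. For $a=0$ and a known upper bound on $K$, we achieve a logarithmic loss in quasi-polynomial time. Under the randomized exponential time hypothesis, polynomial time does not suffice for this.

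## 1 Introduction

Subgroup discovery [16, 23] looks for conjunctions of features that single out parts of a labeled dataset with an unusually high share of positives. Its output tends to contain many variants of the same finding. The theory of relevance [17, 9] removes a subgroup if another one covers all of its positives and no further negative. Grosskreutz and Paurat [11] observed that this criterion can also make the search faster. Grosskreutz [10] later proved that the relevant subgroups can be listed in time polynomial in the input size and their number.

These benefits are fragile, because a single record is enough to cancel a dominance. With noisy labels, every subgroup can become relevant (Section 3.1). Relaxed criteria have therefore been proposed that allow exceptions [18, 13]. They shorten the output. To our knowledge, however, no algorithm was known whose running time is bounded in terms of the shortest possible output. It was thus open whether relevance still reduces the *search* once it is made tolerant.

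In this paper, we show that it does, and we determine the price up to a factor $n^{o(1)}$ on the tolerance for negatives. Call a set of subgroups a *cover* if it dominates every subgroup up to the given tolerance. Our main results are the following.

- In time polynomial in the size of the smallest cover, one can compute a set that is no larger and is a cover for $3n$ times the tolerance (Theorems 3 and 4). The algorithm supports optimistic estimate pruning.
- Unless P = NP, the factor cannot be lowered to $n^{1-c}$, even if a larger output is accepted (Theorem 9).
- Under random label noise of known rate, the running time is governed by the number of relevant subgroups of the *clean* data. The error, as a fraction of the dataset, tends to zero as the number of records grows (Theorem 7).
- If exceptions are allowed on the negatives only, a search of polylogarithmic depth already contains a cover with logarithmic loss (Theorem 11). It can be extracted in quasi-polynomial time if a bound on the size of the smallest cover is supplied. Under the randomized exponential time hypothesis, no polynomial algorithm achieves this loss (Theorem 13).

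The main idea is to *merge* candidates. Two subgroups may both be dominated by a third that the search has not seen. We construct a substitute for that third subgroup from the two alone.

Section 2 fixes notation, and Section 3 states the task and its difficulties. Section 4 presents the algorithm and applies it to label noise and rule lists. Section 5 examines how far the loss can be reduced.

### 1.1 Related Work

Figure 1 arranges the algorithms by the dominance they use and by the quantity that bounds their running time.

| Dominance | Time polynomial in the number of closed-on-the-positives | Time polynomial in the size of a smallest cover |
|---|---|---|
| exact | [9], [11], [12], [21] | [10] |
| with exceptions | filtering by the criteria of [18, 13] | *this paper* |

Figure 1: Approaches to relevant subgroup discovery

Garriga et al. [9] showed that relevant subgroups can be sought among those closed on the positives. Later algorithms prune this space by optimistic estimates [11, 12] or by dominance checks [21]. The closest earlier result is the output-polynomial algorithm of Grosskreutz [10], which corresponds to tolerance zero in our theorem. The number of exactly relevant subgroups can be exponential when the smallest tolerant cover has a single member.

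Exceptions on the negatives were introduced by Lemmerich and Atzmueller [18] as $\epsilon$-relevance. Grosskreutz et al. [13] proposed the related $\Delta$-relevance, together with the requirement that every pattern have an almost equally good representative. We adopt that requirement, with additive tolerances.

Small approximate Pareto sets have been studied for a fixed number of objectives, given an optimization oracle [7]. Here every record is an objective, and even weakly approximating the best conjunction is NP-hard [8]; see also [5]. Yang et al. [24] study a two-objective front, of support and deviation, for unions of regions. For rule lists, Mata et al. [19] enumerate all models of nearly optimal error, with a time bound per candidate examined.

We use several known ideas. Alternately extending and trimming a list is standard for the knapsack problem [14]. Our tolerant closure is the almost-closure of Boulicaut and Bykowski [3], applied to the positives. The correction of noisy counts follows [1, 15], the fitting of rule lists adapts Rivest's greedy method [20], and Lemma 10 uses the union bound behind Occam's razor [2].

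## 2 Preliminaries

This section defines subgroups, tolerant dominance and the closure operators we need.

### 2.1 Subgroup Discovery

A database $DB$ consists of $m\ge2$ records over a set $F=\{f_1,\dots,f_n\}$ of binary features. Each record is labeled positive or negative, and copies count as different records. A feature *holds* on a record if its value is 1, and *fails* otherwise.

A *subgroup description*, or subgroup, is a set $X\subseteq F$. Its *extension* $DB[X]$ consists of the records on which all features of $X$ hold; the other records are *excluded*. We write $TP(X)$ and $FP(X)$ for the positives and negatives in $DB[X]$.

With $p_0$ the share of positives in $DB$, the weighted relative accuracy is, up to scaling,
$$q(X)=(1-p_0)\,|TP(X)|-p_0\,|FP(X)|.\tag{2.1}$$
Its usual optimistic estimate is $(1-p_0)|TP(X)|$. Pruning by this estimate amounts to a threshold on $|TP(X)|$.

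### 2.2 Relevance with Exceptions

**Definition 1.** *Let $a,b\ge0$. A subgroup $Y$* $(a,b)$-dominates *a subgroup $X$ if*
$$|TP(X)\setminus TP(Y)|\le a\qquad\text{and}\qquad|FP(Y)\setminus FP(X)|\le b.$$

Ordinary dominance is the case $a=b=0$. A subgroup is *relevant* if every subgroup that dominates it has the same extension.

Tolerances add: if $Z$ $(a,b)$-dominates $Y$ and $Y$ $(a',b')$-dominates $X$, then $Z$ $(a+a',b+b')$-dominates $X$. Moreover, if $Y$ $(a,b)$-dominates $X$, then $q(Y)\ge q(X)-\max(a,b)$.

**Definition 2.** *A set of subgroups is an* $(a,b)$-cover at level $\sigma$ *if every subgroup $X$ with $|TP(X)|\ge\sigma$ is $(a,b)$-dominated by one of its members. The smallest size of such a set is $K_\sigma(a,b)$.*

We omit the level when it is 0. We assume that $\sigma$ is at most the number of positives, so that $K_\sigma(a,b)\ge1$. The number of relevant subgroups, counted by extension, is $K(0,0)$.

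### 2.3 Closure Operators

For $a\ge0$, let
$$\Gamma_a(X)=\{f\in F:\ f\text{ fails on at most }a\text{ records of }TP(X)\}.\tag{2.2}$$
The operator $\Gamma^+=\Gamma_0$ is the closure on the positives [9]. The subgroup $\Gamma^+(X)$ has the same positives as $X$ and dominates it. For $a>0$, the operator $\Gamma_a$ need not be idempotent.

## 3 Tolerant Relevant Subgroup Discovery

We consider the following task. Its top-$k$ form is treated in Section 4.3.3.

**Task 1 (Cover Discovery with Loss $M$).** *Given $DB$ and tolerances $a,b$, find an $(Ma,Mb)$-cover with at most $K(a,b)$ members.*

The running time should be polynomial in $n$, $m$ and $K(a,b)$. The last quantity is not part of the input.

Unlike the number of relevant subgroups, this quantity is robust. If correcting $t$ labels yields a database with $R$ relevant subgroups, then these subgroups form a $(t,t)$-cover of the uncorrected database. Hence $K(t,t)\le R$.

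### 3.1 An Illustrative Example

Take features $f_0,\dots,f_r$, and let $d_i$ be the record on which only $f_i$ fails. The database has $10w$ positive copies of each of $d_1,\dots,d_r$, and $10wr$ negative copies of $d_0$. The subgroup $\{f_0\}$ separates the classes, so it is the only relevant one.

Now flip the label of one copy of each $d_i$. Every record type then occurs with both labels, and no subgroup dominates another. All $2^{r+1}$ subgroups are relevant, however large $w$ is. Yet $\{f_0\}$ alone is still a $(1,r)$-cover.

If every tenth copy is flipped instead, pruning fails too. The best quality is $4wr$, while the optimistic estimate of $\{f_0\}\cup S$, for $S\subseteq\{f_1,\dots,f_r\}$, is $4.5w(r-|S|)$. All these subgroups with $|S|<r/9$ survive, even in a search for the single best subgroup.

### 3.2 Challenges and Pitfalls

Adding a tolerant dominance check to an existing search meets two problems.

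1. Removing dominated candidates need not keep their number small. Many candidates can be mutually undominated while a single unvisited subgroup dominates them all.
2. Errors accumulate when representatives are replaced repeatedly. One application of $\Gamma_a$ can add $n$ features and lose $na$ positives. Summing this over a search with $n$ stages gives a quadratic loss.

## 4 Our Approach

We address the first problem by merging. For the second, we charge lost positives to features, each of which is charged only once during the whole search.

### 4.1 The Merging Strategy

The *join* of two subgroups $A$ and $B$ is
$$J=\Gamma_a(A)\cap\Gamma_a(B).$$
We call $A$ and $B$ *mergeable* if $|FP(J)\setminus FP(A)|\le b$ and $|FP(J)\setminus FP(B)|\le b$.

**Lemma 1.** *If some subgroup $C$ $(a,b)$-dominates both $A$ and $B$, then $A$ and $B$ are mergeable.*

*Proof.* A feature of $C$ can fail on a record of $TP(A)$ only if that record lies in $TP(A)\setminus TP(C)$. There are at most $a$ such records, so $C\subseteq\Gamma_a(A)$. Likewise $C\subseteq\Gamma_a(B)$. Hence $C\subseteq J$ and $FP(J)\subseteq FP(C)$, and both inequalities follow. □

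A *round* transforms a set $L$ of subgroups in three steps:

1. Delete the members with fewer than $\sigma$ positives.
2. Choose a maximal family of disjoint mergeable pairs, and replace each pair by its join.
3. Delete the joins with fewer than $\sigma$ positives.

**Lemma 2.** *Let $K=K_\sigma(a,b)$. A round leaves at most $(|L|+K)/2$ subgroups. If $2^j\ge|L|$, then $j$ rounds leave at most $K$.*

*Proof.* Fix a smallest cover at level $\sigma$. By Lemma 1 and maximality, none of its members $(a,b)$-dominates two subgroups left unpaired in step 2. So the number $u$ of unpaired subgroups is at most $K$. At most $u+(|L|-u)/2\le(|L|+K)/2$ subgroups remain. After $j$ rounds, the excess over $K$ is at most $(|L|-K)/2^j<1$. □

### 4.2 The Algorithm

Algorithm 1 introduces the features one at a time. Each feature at most doubles the candidate set, and two rounds shrink it again.

**Algorithm 1** Cover Discovery

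```
Input : database DB over f_1,...,f_n, tolerances a and b, level σ
Output: a set L of subgroups

1: L = { ∅ }
2: for i = 1,...,n do
3:    L = L ∪ { A ∪ {f_i} : A ∈ L }
4:    apply two rounds to L
5: apply n rounds to L
6: return L
```

A join may contain features that Line 3 has not yet introduced. This is how the algorithm benefits from dominating subgroups that it has not visited.

### 4.3 Properties

We first prove the covering guarantee, and then bound the output size and the running time.

#### 4.3.1 Correctness

**Theorem 3.** *Algorithm 1 returns an $(na,3nb)$-cover at level $\sigma+na$. For $\sigma=0$, it returns an $(na,3nb)$-cover of all subgroups.*

*Proof.* Fix a subgroup $X$, with $|TP(X)|\ge\sigma+na$ if $\sigma>0$. Let $X_i=X\cap\{f_1,\dots,f_i\}$.

We follow a representative $A\in L$ of $X$. Initially $A=\emptyset$. In Line 3, it becomes $A\cup\{f_i\}$ if $f_i\in X$, and stays unchanged otherwise. Whenever it is paired in a round, it becomes the join of its pair.

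Let $U$ be the union of *all values that $A$ has taken so far*, including the current one. We claim that after $i$ executions of Line 3 and $j$ rounds,
$$|FP(A)\setminus FP(X_i)|\le jb,\tag{4.1}$$
$$|TP(X)\setminus TP(U)|\le a\,|U|.\tag{4.2}$$
Both hold initially.

Consider Line 3 with $f_i\in X$. Both sets in (4.1) are intersected with $FP(\{f_i\})$, so their difference does not grow. The feature $f_i$ holds on all of $TP(X)$, so the left side of (4.2) is unchanged. If $f_i\notin X$, nothing changes.

Now consider a round that replaces $A$ by a join $J$. By mergeability, the left side of (4.1) grows by at most $b$. For (4.2), let $U$ have its value before the round. Since $A\subseteq U$, we have $TP(U)\subseteq TP(A)$. Every $f\in J\setminus U$ lies in $\Gamma_a(A)$ and therefore fails on at most $a$ records of $TP(U)$. The features in $J\cap U$ fail on none. Thus
$$|TP(U)\setminus TP(U\cup J)|\le a\,|J\setminus U|,$$
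which preserves (4.2).

As $A\subseteq U$ and $|U|\le n$, inequality (4.2) gives $|TP(X)\setminus TP(A)|\le na$ at all times. In particular, $A$ always has at least $\sigma$ positives and is never deleted. At the end $X_n=X$ and $j=3n$, so $A$ $(na,3nb)$-dominates $X$. □

#### 4.3.2 Runtime Complexity

**Theorem 4.** *Let $K=K_\sigma(a,b)$. Algorithm 1 returns at most $K$ subgroups, never holds more than $3K$ candidates, and runs in time $O(n^2mK^2)$. With $\sigma=0$, it therefore solves Task 1 with loss $3n$.*

*Proof.* At the start of every iteration, $|L|\le3K/2$. This is true initially. Line 3 raises the bound to $3K$, and by Lemma 2 the two rounds lower it to $2K$ and then to $3K/2$. Since $|L|\le2^n$, Line 5 leaves at most $K$ subgroups.

A maximal family of pairs is found greedily with $O(K^2)$ mergeability tests. Each test takes time $O(nm)$, and there are $3n$ rounds. □

#### 4.3.3 Top-k Discovery

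Two post-processing steps remove the remaining redundancy.

First, we replace each member $A$ by a relevant subgroup that dominates it. Start with $Y=\Gamma^+(A)$. For each positive $d$ in turn, drop the features of $Y$ that fail on $d$, provided this leaves $FP(Y)$ unchanged. The result is closed on the positives. Any $Z$ that dominates it therefore satisfies $Z\subseteq Y$ and $FP(Z)=FP(Y)$. A positive in $TP(Z)$ would have passed the test at its turn, so $TP(Z)=TP(Y)$, and $Y$ is relevant.

Second, we use the theorem of Chvátal and Lovász [6]: every digraph has an independent set from which every vertex is reachable in at most two steps. Their proof finds this set in polynomial time. We apply it to the digraph of $(a,b)$-dominance between distinct members. The resulting set $L_\sigma$ is an $(a',b')$-cover at the level given by Theorem 3, where $a'=(n+2)a$ and $b'=(3n+2)b$.

To obtain $k$ subgroups, compute $L_\sigma$ for decreasing integers $\sigma$, starting at the number of positives. Stop when $L_\sigma$ has $k$ members of quality at least $(1-p_0)\sigma$, or when $\sigma=0$. Let $G$ consist of its $k$ best members, or of all members if there are fewer.

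**Corollary 5.** *For the quality (2.1), the set $G$ consists of relevant subgroups, none of which $(a,b)$-dominates another. Every subgroup $X$ is $(a',b')$-dominated by a member of $G$, or else $|G|=k$ and*
$$q(X)\le\min_{Y\in G}q(Y)+\max(a',b').$$
*The time is polynomial in $n$, $m$ and $K_\sigma(a,b)$, where $\sigma$ is the level at which the procedure stops.*

*Proof.* Suppose that $\sigma>0$ and $|TP(X)|<\sigma+na$. Then $q(X)\le(1-p_0)\sigma+na$, and the stopping rule gives the inequality. In all other cases, some $Y\in L_\sigma$ $(a',b')$-dominates $X$. Either $Y\in G$, or $G$ has $k$ members of quality at least $q(Y)\ge q(X)-\max(a',b')$.

There are at most $m+1$ runs, and $K_\sigma(a,b)$ is largest in the last one. □

For $a=b=0$, this is the top-$k$ task of [11].

#### 4.3.4 Length Limits

If only short descriptions need representatives, the loss on the negatives is smaller. The representatives themselves may be long.

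**Proposition 6.** *Given $\ell\le n$, one can compute at most $K(a,b)$ subgroups such that every subgroup with at most $\ell$ features is $(na,\,O(\ell\log(n+1))\,b)$-dominated by one of them. The time is polynomial in $n$, $m$ and $K(a,b)$.*

*Proof.* Let $\sigma=0$ and run $\ell$ iterations. In each, add $A\cup\{f\}$ for all $A\in L$ and $f\in F$, and apply $\lceil\log_2(2n+2)\rceil$ rounds. By Lemma 2, this maintains $|L|\le2K(a,b)$. At the end $|L|\le(n+1)^\ell$, so $\lceil\ell\log_2(n+1)\rceil$ further rounds leave at most $K(a,b)$ members.

The proof of Theorem 3 applies with $X_i$ the first $i$ features of $X$ (all of them if $i\ge|X|$), and with $O(\ell\log(n+1))$ rounds. □

### 4.4 Random Label Noise

Under noise of constant rate, a constant fraction of the labels is wrong, which is too much to treat as exceptions. But Algorithm 1 uses the labels only through counts, and these can be corrected.

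**Theorem 7.** *Suppose that each label of $DB$ is flipped independently with a known probability $\eta<1/2$, and only the resulting labels are observed. For $0<\beta<1$, let*
$$\tau=\frac1{1-2\eta}\sqrt{\frac m2\Big(n\ln4+\ln\frac2\beta\Big)}.$$
*There is an algorithm that, with probability at least $1-\beta$, returns an $(n(a+2\tau),\,3n(b+2\tau))$-cover with at most $K(a,b)$ members in time $O(n^2mK(a,b)^2)$. Both the cover and $K(a,b)$ refer to the clean labels.*

*Proof.* For a set $Z$ of records, let $P(Z)$ be its number of clean positives and $O(Z)$ its number of observed positives. The expectation of $O(Z)$ is $\eta|Z|+(1-2\eta)P(Z)$. We estimate $P(Z)$ by
$$\hat P(Z)=\frac{O(Z)-\eta|Z|}{1-2\eta},$$
and the number of clean negatives by $|Z|-\hat P(Z)$. By Hoeffding's inequality, the error exceeds $\tau$ with probability at most $2\exp(-2(1-2\eta)^2\tau^2/m)=\beta\,4^{-n}$.

There are at most $4^n$ sets of the form $DB[A]\setminus DB[B]$. With probability at least $1-\beta$, the estimates for all of them are within $\tau$. Assume this event.

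Run Algorithm 1 with $\sigma=0$. Every test, in (2.2) or for mergeability, compares the number of positives or negatives in such a set with a bound $c\in\{a,b\}$. Replace it by the test whether the estimate is at most $c+\tau$.

The new test accepts whenever the clean count is at most $c$. This is all that Lemma 1 requires, so Lemma 2 and Theorem 4 remain valid. It accepts only if the clean count is at most $c+2\tau$. The proof of Theorem 3 therefore holds with $a+2\tau$ and $b+2\tau$ in place of $a$ and $b$. □

In particular, let $a=b=0$, and let the clean data have $R$ relevant subgroups. If
$$m\ge\frac{18\,n^2\,(n\ln4+\ln(2/\beta))}{\varepsilon^2(1-2\eta)^2},$$
we obtain an $(\varepsilon m,\varepsilon m)$-cover with at most $R$ members in time $O(n^2mR^2)$. For $R=1$, this resembles noise-tolerant learning of a conjunction [1, 15]. For general $R$, no conjunction needs to fit the clean labels.

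### 4.5 Rule Lists

Subgroups often serve as conditions in a *rule list*. This is a sequence of rules $f\to c$, with distinct features $f\in F$ and labels $c$, followed by a default label. A record receives the label of the first rule whose feature holds on it. The features may themselves be previously mined subgroups.

Let $ok(g)$ be the set of records that the list $g$ labels correctly. We say that $h$ *$\delta$-dominates* $g$ if $|ok(g)\setminus ok(h)|\le\delta$, and define $\delta$-covers of the set of all rule lists accordingly.

**Theorem 8.** *Let $K$ be the size of a smallest $\delta$-cover of the rule lists. An $O(\delta n^2\log(n+1))$-cover with at most $K$ members can be computed in time polynomial in $n$, $m$ and $K$. In particular, the maximal sets of records that a rule list can label correctly can be enumerated in output-polynomial time.*

*Proof.* We define the join of two lists $g,g'$ greedily. Start with an empty list and the records $Z=ok(g)\cup ok(g')$. Call a rule *admissible* if its feature is unused and it mislabels at most $2\delta$ of the remaining records. While there is an admissible rule, append it and remove the records on which its feature holds.

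The pair is mergeable if, at the end, some default label mislabels at most $2\delta$ remaining records. The resulting list then makes at most $2(n+1)\delta$ errors on $Z$. It thus $2(n+1)\delta$-dominates both $g$ and $g'$.

Suppose that some $h$ $\delta$-dominates both, so that $h$ makes at most $2\delta$ errors on $Z$. Consider the end of the greedy process. If $h$ had a rule with an unused feature, the first such rule would be admissible, because no earlier rule of $h$ fires on a remaining record. Hence all features of $h$ are used, and $h$ gives its default label to every remaining record. The pair is therefore mergeable, and Lemma 2 carries over to rounds without deletions.

Now start with the two constant lists and repeat the following $n$ times. Add every list obtained by prepending one rule to a member, dropping any later rule with the same feature. Then apply $\lceil\log_2(4n+2)\rceil$ rounds. This maintains $|L|\le2K$. At the end $|L|\le2(2n+1)^n$, so $O(n\log(n+1))$ further rounds leave at most $K$ members.

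Every list arises from a constant list by at most $n$ prepending steps. Prepending the same rule to $g$ and $h$ does not enlarge $ok(g)\setminus ok(h)$. A representative of any given list therefore loses records only in the $O(n\log(n+1))$ rounds, and at most $2(n+1)\delta$ in each.

For $\delta=0$, a cover must realize every maximal set $ok(g)$, and $K$ is the number of these sets. So the output realizes each of them exactly once, and nothing else. □

## 5 Limits of Tolerant Discovery

In this section we return to subgroups and consider two questions:

- Can the loss in Task 1 be made sublinear in $n$?
- Does it help to know in advance that a small cover exists?

### 5.1 The Linear Loss is Nearly Optimal

We use Zuckerman's theorem [25] in its gap form. For every fixed $0<\gamma<1/2$, it is NP-hard to distinguish graphs on $v$ vertices with independence number at most $v^\gamma$ from those with independence number at least $v^{1-\gamma}$.

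**Theorem 9.** *Let $0<c<1$. Unless P = NP, no algorithm computes, for all $DB$ and $b$, an $(n^{1-c}b,\,n^{1-c}b)$-cover in time polynomial in $n$, $m$ and $K(0,b)$. This holds without any restriction on the size of the cover.*

Since $K(b,b)\le K(0,b)$, the theorem applies to Task 1 both for $a=0$ and for $a=b$.

**Construction 1.** Let $(V,E)$ be a graph with $v$ vertices. The database has one negative $d_{xy}$ for each $(x,y)\in V^2$. For each edge $e$ and each endpoint $z$ of $e$, it has $v^2$ copies of a positive $p_{e,z}$. The features are given in the following table, and hold wherever they are not said to fail.

| Feature | Fails on the negatives | Fails on the positives |
|---|---|---|
| $g_{xy}$, for $(x,y)\in V^2$ | $d_{xy}$ | all $p_{e,z}$ with $z\in\{x,y\}$ |
| $h_e$, for $e\in E$ | all | $p_{e,z}$ for both endpoints $z$ of $e$ |

*Proof of Theorem 9.* We have $n\le2v^2$. Call a subgroup *plain* if it contains no $h_e$ and the vertices occurring in its features form an independent set. A plain subgroup $Y$ excludes exactly $|Y|$ negatives. A subgroup that is not plain excludes all positives of some edge $e$, and so it is dominated by $\{h_e\}$.

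Let $\gamma=c/4$, $b=\lfloor v^{c/2}\rfloor$ and $\lambda=n^{1-c}b$. Then $b\le\lambda\le2v^{2-3c/2}$. For large $v$,
$$\lambda+b<v^{2-c/2}.\tag{5.1}$$

*Small independence number.* If it is at most $v^\gamma$, every plain subgroup has at most $b$ features. It is then $(0,b)$-dominated by $\emptyset$. Hence $K(0,b)\le|E|+1$.

*Large independence number.* Let $I$ be an independent set with $|I|\ge v^{1-\gamma}$, and let $X=\{g_{xy}:x,y\in I\}$. Suppose that $Y$ $(\lambda,\lambda)$-dominates $X$. Every edge has an endpoint outside $I$, so $X$ covers at least $v^2>\lambda$ positives of every edge. Thus $Y$ is plain. It excludes at least $|I|^2-\lambda$ negatives, which exceeds $b$ by (5.1). So every $(\lambda,\lambda)$-cover contains a plain subgroup with more than $b$ features.

Run the supposed algorithm for as many steps as its time bound allows when $K(0,b)\le|E|+1$. Answer "small" if it halts and its output has no plain subgroup with more than $b$ features. Otherwise answer "large". By the two cases above, this solves the gap problem in polynomial time. □

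The same reduction rules out quasi-polynomial time, unless every problem in NP can be solved in quasi-polynomial time.

### 5.2 Logarithmic Loss with a Known Size Bound

The reduction exploits the algorithm's obligation to stop. We now show that for $a=0$, a far more accurate cover always lies close to the root of the search space of [11].

Let $K=K(0,b)$, and put
$$u=\lfloor\log_2m\rfloor+1,\qquad t=\lceil2u\ln(2K)\rceil,\qquad r=32t.$$

**Lemma 10.** *Let $W$ be a subgroup and $Q$ a nonempty set of positives. Suppose that every feature of $W$ fails on at most $|Q|/r$ records of $Q$. Then some subgroup $W'$ $(0,2b)$-dominates $W$ and covers at least half of $Q$.*

*Proof.* Fix a $(0,b)$-cover of size $K$. Draw a sequence $T$ of $t$ independent uniform records from $Q$. Let $W_T$ consist of the features of $W$ that hold on all of $T$. Let $C_T$ be the first member of the cover that $(0,b)$-dominates $W_T$. Then $TP(C_T)$ contains both $TP(W)$ and $T$.

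Call $T$ *good* if $C_T$ excludes at most a $1/(2u)$ fraction of $Q$. A fixed subgroup that excludes more covers $T$ with probability at most $e^{-t/(2u)}\le1/(2K)$. So $T$ is good with probability at least $1/2$.

Let $x$ be a negative outside $FP(W)$, and choose $f\in W$ that fails on $x$. If $x\in FP(W_T)$, then $f$ fails on a record of $T$. This has probability at most $t/r=1/32$. Conditioned on $T$ being good, the probability is at most $1/16$.

Draw $T_1,\dots,T_u$ independently, each conditioned on being good. The probability that $x$ lies in $FP(W_{T_i})$ for at least $u/2$ indices $i$ is at most
$$2^u\,16^{-u/2}=2^{-u}<1/m.$$
We may therefore fix good sequences such that this happens for no negative $x\notin FP(W)$.

Let $W'=C_{T_1}\cup\dots\cup C_{T_u}$. Its extension is the intersection of the $u$ extensions. It thus covers $TP(W)$ and excludes at most half of $Q$.

Every $x\in FP(W')\setminus FP(W)$ belongs to more than $u/2$ of the sets $FP(C_{T_i})\setminus FP(W_{T_i})$. Each of these $u$ sets has at most $b$ elements, so there are at most $2b$ such $x$. □

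**Theorem 11.** *For every subgroup $X$, there is a set $S$ of at most*
$$1+r\ln m=O\big(\log^2m\cdot\log(2K(0,b))\big)$$
*features such that $\Gamma^+(S)$ $(0,2ub)$-dominates $X$.*

*Proof.* Start with $S=\emptyset$ and $W=X$. While the set $Q=TP(S)\setminus TP(W)$ is nonempty, take one of two steps:

1. If some $f\in W$ fails on more than $|Q|/r$ records of $Q$, add $f$ to $S$.
2. Otherwise, replace $W$ by the subgroup $W'$ of Lemma 10.

The set $TP(W)$ only grows, so it always contains $TP(X)$. Every feature added to $S$ therefore holds on $TP(X)$, and $TP(S)\supseteq TP(X)$ throughout.

The first step multiplies $|Q|$ by at most $1-1/r$, so it occurs at most $1+r\ln m$ times. The second step at least halves $|Q|$, so it occurs at most $u$ times. Hence $|FP(W)\setminus FP(X)|\le2ub$ at the end.

At that point $TP(S)\subseteq TP(W)$, which means $W\subseteq\Gamma^+(S)$. Thus $FP(\Gamma^+(S))\subseteq FP(W)$, while $TP(\Gamma^+(S))=TP(S)\supseteq TP(X)$. □

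The traversal of [11] reaches $\Gamma^+(S)$ by at most $|S|$ steps of adding a feature and closing. For $b=0$, the theorem thus says that all $R$ relevant subgroups lie at depth $O(\log^2m\log(2R))$, however long their descriptions are.

**Corollary 12.** *Suppose that a bound $\kappa\ge K(0,b)$ is given, and let $N=n+m+\kappa$. Then a $(0,O(b\log N))$-cover with at most $K(0,b)$ members can be computed in time $N^{O(\log^3N)}$.*

*Proof.* Let $\lambda=2ub$. Let $L$ contain $\Gamma^+(S)$ for all $S$ up to the size in Theorem 11, computed with $\kappa$ in place of $K$. Then $L$ is a $(0,\lambda)$-cover of size $N^{O(\log^3N)}$.

Replace each member of a smallest $(0,b)$-cover by a member of $L$ that $(0,\lambda)$-dominates it. This shows that at most $K$ members of $L$ suffice to $(0,\lambda+b)$-dominate all of $L$. The greedy set cover algorithm finds at most $K(1+\ln|L|)$ members that do so. They form a $(0,2\lambda+b)$-cover.

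By Lemma 2, $O(\log N)$ rounds with $a=\sigma=0$ reduce this set to at most $K$ members. For $a=0$, the join of a mergeable pair $(0,b)$-dominates both of its members. Each round therefore adds only $b$ to the tolerance. □

### 5.3 A Size Bound does not give Polynomial Time

The *randomized exponential time hypothesis* (rETH) states that, for some $s>0$, no randomized algorithm decides 3-SAT on $v$ variables in time $O(2^{sv})$. Calabro et al. [4] showed that it implies the same statement, with another $s>0$, for formulas with at most one satisfying assignment.

**Theorem 13.** *Assume rETH. For every $d$ there is a $\gamma>0$ such that no algorithm, given $DB$, $b$ and $\kappa\ge K(0,b)$, computes a $(0,N^\gamma b)$-cover in time $O(N^d)$, where $N=n+m+\kappa$.*

**Construction 2.** Fix an integer $w\ge2$. Take a 3-CNF with at most one satisfying assignment. Pad it with variables fixed by unit clauses, so that its $v$ variables split into $w$ blocks of size $h$.

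Choose a prime $p$ with $2^{h/w}\le p\le4\cdot2^{h/w}$. For $z\in\{0,1\}^h$, let $\pi_z$ be the polynomial over $\mathbb F_p$ with coefficient vector $z$. Two different such polynomials agree on fewer than $h$ points.

The database has one negative for each $x\in\mathbb F_p$. It has one positive $(j,z)$ for each block $j$ and each assignment $z$ to that block. We say that $(j,z)$ *satisfies* a clause if it makes one of its literals true. There are two kinds of features:

- For each clause $C$, the feature $f_C$ fails exactly on all negatives and on the positives that satisfy $C$.
- For each $(x,y_1,\dots,y_w)\in\mathbb F_p^{w+1}$, a feature of that name fails exactly on the negative $x$ and on the positives $(j,z)$ with $\pi_z(x)\ne y_j$.

*Proof of Theorem 13.* If the formula has the solution $(z_1,\dots,z_w)$, let
$$X^*=\{(x,\pi_{z_1}(x),\dots,\pi_{z_w}(x)):x\in\mathbb F_p\}.$$
This subgroup covers all $(j,z_j)$ and no negative. Every subgroup $Y$ is of exactly one of three types.

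1. Some clause $C$ is satisfied by no record of $TP(Y)$. Then $\{f_C\}$ dominates $Y$. Every subgroup containing a clause feature is of this type.
2. $Y$ is not of type 1, and $TP(Y)$ contains $(j,z)$ and $(j,z')$ with $z\ne z'$. Then every feature of $Y$ has a first coordinate $x$ with $\pi_z(x)=\pi_{z'}(x)$. So $Y$ excludes fewer than $h$ negatives and is $(0,h)$-dominated by $\emptyset$.
3. $TP(Y)$ is a partial assignment that satisfies every clause. It is then part of the unique solution, and $X^*$ dominates $Y$.

Put $b=h$, and let $\kappa$ be the number of clauses plus two. Then $\kappa\ge K(0,b)$, whether or not the formula is satisfiable.

For large $v$ we have $N\le2^{2h}$, since $p^{w+1}\le4^{w+1}2^{3h/2}$ and there are $O(v^3)$ clauses. With $\gamma=1/(4w)$, and again for large $v$,
$$N^\gamma b\le h\sqrt p<p-h.$$

Suppose that the formula is satisfiable. A subgroup that $(0,N^\gamma b)$-dominates $X^*$ covers the solution, so it is not of type 1. It excludes more than $h$ negatives, so it is not of type 2. Every $(0,N^\gamma b)$-cover thus has a member of type 3. If the formula is unsatisfiable, no subgroup has that type.

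We may assume $d\ge3$, so that building the database and inspecting the output fit within time $O(N^{d+2})$. The supposed algorithm then decides the formula in time $O(2^{2(d+2)v/w})$. For $w>2(d+2)/s$, this contradicts the result of [4]. □

## 6 Conclusions

We have shown that relevance continues to reduce the search when dominance admits exceptions. Merging candidates gives a running time polynomial in the size of the smallest cover, and an output no larger than that cover. The tolerance grows by a factor linear in the number of features. Unless P = NP, no smaller power of $n$ is possible for the tolerance on the negatives. Under random label noise of known rate, this factor is absorbed by a polynomial number of records.

For exceptions on the negatives only, a shallow search already reaches a cover with logarithmic loss. Given a size bound, it can stop after quasi-polynomial time. Without one, it cannot in general do so unless NP has quasi-polynomial algorithms.

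Several questions remain open. Our lower bound does not determine the best loss when exceptions are allowed on the positives only, and we do not know the best loss for rule lists. Theorem 13 leaves room for a loss of $N^\gamma$ in time $N^{O(1/\gamma)}$ when $a=0$ and a size bound is known. Finally, our guarantees concern the worst case, and we have not measured the loss on real datasets.
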